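# Largest Centered Sample Correlations of Critically Dependent Normal Populations and Gaussian Multiplicative Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Jiang showed that the largest sample correlation of a $p$-dimensional equi-correlated normal population leaves the Gumbel regime when the common correlation reaches the order $(\log p)^{-1/2}$. We find the limit at this critical order without prescribing a pattern for the correlation matrix $\mathbf R$. Suppose that the sample size $n$ satisfies $\log p=o(n)$, and that the off-diagonal entries of $\mathbf R$ stay away from $\pm1$ and obey an averaged exponential moment bound. Then $2\sqrt{\log p}\,\mathbf R$ converges as a weighted graph along subsequences. Along any such subsequence, the largest centered sample correlation converges after normalization to a Gumbel variable shifted by the logarithm of a Gaussian multiplicative chaos with an explicit kernel. The shift is normal if and only if the rescaled correlations between randomly chosen variables are asymptotically independent. No common factor is needed for this to happen.

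The result rests on a theorem for Gaussian arrays with arbitrary covariance whose number of high exceedances is uniformly integrable and has a positive limiting mean. We identify the chaos attached to such an array. We also give a necessary and sufficient condition for the number of exceedances to converge to the corresponding mixed Poisson law.

**Keywords:** maximum sample correlation, Gaussian extremes, Gaussian multiplicative chaos, graph limits, mixed Poisson approximation.

**MSC(2020):** Primary 60G70, 62H10; Secondary 60G15, 62E20.

## 1 Introduction

Let the rows of $(x_{ki})_{n\times p}$ be a random sample from a $p$-variate normal population with correlation matrix $\mathbf R=(\rho_{ij})$. The Pearson correlation coefficients are
$$\hat\rho_{ij}=\frac{\sum_k(x_{ki}-\bar x_i)(x_{kj}-\bar x_j)}{\sqrt{\sum_k(x_{ki}-\bar x_i)^2}\sqrt{\sum_k(x_{kj}-\bar x_j)^2}}.$$
Their maximum is a basic statistic for testing and screening in high dimensions. This paper studies how its limiting distribution depends on $\mathbf R$.

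For independent coordinates, Jiang [18] proved a Gumbel limit. Zhou [28], Liu *et al.* [22], Cai and Jiang [5, 6] and Shao and Zhou [27] relaxed the conditions on the moments and on $p$. In the one-sided form used here, the law for $\mathbf R=\mathbf I$ and $\log p=o(n)$ reads
$$-n\log\Big(1-\big(\max_{i<j}\hat\rho_{ij}\big)^2\Big)-4\log p+\log\log p\xrightarrow{d}\phi,$$
where
$$P(\phi\le x)=\exp(-c_0e^{-x/2}),\qquad c_0=\frac1{4\sqrt{2\pi}}.\tag{1.1}$$

Fan and Jiang [13] asked how dependence changes this law. They answered the question for $\rho_{ij}\equiv\rho$ and $\log p=o(n^{1/3})$. The limit is Gumbel if $\rho\sqrt{\log p}\to0$, normal if $\rho\sqrt{\log p}\to\infty$, and a convolution of the two in between. Jiang and Pham [19] treated autoregressive and monotone Toeplitz matrices, and Heiny *et al.* [14] treated non-Gaussian equi-correlated populations. Each of these works uses a specific pattern in $\mathbf R$. For general $\mathbf R$, the Gaussian approximations of [9, 10] replace the statistic by the maximum of a Gaussian array, but they do not evaluate the law of that maximum.

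The known explicit limits for Gaussian maxima also rely on structure or on negligible dependence. Berman [4] obtained the Gumbel law for stationary sequences with correlations $o(1/\log n)$. Mittal and Ylvisaker [23] found the Gumbel–normal convolution when the correlation times $\log n$ converges. Li and Muirhead [21] obtained normal limits for asymptotically flat covariances, and Ding *et al.* [12] obtained shifted Gumbel limits for log-correlated fields.

We allow correlations of critical size that vary irregularly from one pair to the next. One might expect them to act through the weak limit of the rescaled covariance, so that oscillations cancel. This is not the case. The relevant kernel is *the logarithm of the weak limit of the exponential* of the rescaled covariance. Under uniform integrability of the exceedance count, we show that this kernel is always the covariance of a generalized Gaussian field. Unless the exceedances cluster, the multiplicative chaos of that field determines the law of the maximum. The field is built from polynomials of all degrees in the array, and it need not correspond to any latent factor.

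We write $\xrightarrow{d}$ for convergence in distribution and $|D|$ for the measure of a set $D$. For a matrix, $|\cdot|$ is the Hilbert–Schmidt norm. Constants $C$ may change from line to line. Section 2 contains the results, a discussion and an application. Section 3 contains the proofs.

## 2 Main results and discussions

Let $\Omega$ be $[0,1]$ or $[0,1]^2$ with Lebesgue measure. We need two notions.

*Limits of matrices.* A probability graphon is a symmetric measurable family $\nu=(\nu_{xy})_{x,y\in\Omega}$ of probability measures on $\mathbb R$. Consider a symmetric matrix whose indices carry weights summing to one. It becomes a step function on $\Omega^2$ once $\Omega$ is divided into cells whose measures are these weights. We write $Q_n\to\nu$ if the cells can be chosen so that
$$\sup_{|\varphi|,|\psi|\le1}\Big|\iint\varphi(x)\psi(y)\Big[f(Q_n(x,y))-\int f\,d\nu_{xy}\Big]dx\,dy\Big|\to0\tag{2.1}$$
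for every bounded continuous $f$.

We use two facts from [1, Theorems 1.3 and 1.5]. If the entry of $Q_n$ at two independent random indices is tight, then $Q_n$ converges along a subsequence. Convergence is equivalent to convergence in distribution of the off-diagonal entries between any fixed number of independent random indices. In particular, the limit is constant in $(x,y)$ exactly when these entries are asymptotically i.i.d.

*Multiplicative chaos* (Kahane [20], Shamov [26]). Let $e_1,e_2,\dots$ be measurable functions on $\Omega$ and let $\xi_1,\xi_2,\dots$ be i.i.d. $N(0,1)$. Suppose that the martingale
$$Z^{(b)}=\int_\Omega\exp\Big\{\sum_{i\le b}\big(\xi_ie_i(x)-\tfrac12e_i(x)^2\big)\Big\}dx\tag{2.2}$$
is uniformly integrable. Then $K(x,y)=\sum_ie_i(x)e_i(y)$ converges in measure, and the law of $\lim_bZ^{(b)}$ depends only on $K$ (Lemma 3.1). We call such a kernel $K$ *subcritical* and denote the limit by $Z_K$. If $K\equiv\sigma^2$, then $\log Z_K\sim N(-\sigma^2/2,\sigma^2)$. Normal and lognormal laws may be degenerate below.

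### 2.1 Main results

We begin with Gaussian arrays. For each $n$, let $(X_\alpha)$ be a finite Gaussian vector with $N(0,1)$ marginals and arbitrary correlations $r_{\alpha\beta}$. Call $\alpha$ an *exceedance* if the event $A_\alpha=\{X_\alpha>u_\alpha\}$ occurs, and let $N_n$ be the number of exceedances. With $p_\alpha=P(A_\alpha)$, assume
$$\min_\alpha u_\alpha\to\infty,\qquad\lambda_n:=\sum_\alpha p_\alpha\to\lambda\in(0,\infty).\tag{2.3}$$
Give $\alpha$ the weight $p_\alpha/\lambda_n$, and set $Q_n(\alpha,\beta)=u_\alpha u_\beta r_{\alpha\beta}$. Let $B_{n,L}$ be the event that $Q_n(\alpha,\beta)>L$ for two distinct exceedances $\alpha,\beta$.

**THEOREM 2.1** *Assume (2.3) and that $\{N_n\}$ is uniformly integrable. Then every subsequence of $Q_n$ has a convergent subsequence. Suppose $Q_n\to\nu$. Then*
$$K(x,y)=\log\int e^q\,\nu_{xy}(dq)\tag{2.4}$$
*is finite almost everywhere and subcritical, and $\liminf_nP(N_n=0)\ge Ee^{-\lambda Z_K}$. The following are equivalent.*

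*(i) $P(N_n=0)\to Ee^{-\lambda Z_K}$.*

*(ii) $N_n$ converges in distribution to a Poisson variable with random mean $\lambda Z_K$.*

*(iii) $\lim_{L\to\infty}\limsup_nP(B_{n,L})=0$.*

*Moreover, $Z_K$ is lognormal if and only if $\nu$ is constant almost everywhere, and $Z_K=1$ if and only if $\nu\equiv\delta_0$.*

The cases $\nu\equiv\delta_0$ and $\nu\equiv\delta_q$ give the limit laws of [4] and [23]. The hypotheses can be checked on pairs.

**COROLLARY 2.1** *Assume (2.3) and $Q_n\to\nu$. Suppose the ratios $\mathbf 1_{\{\alpha\ne\beta\}}P(A_\alpha\cap A_\beta)/(p_\alpha p_\beta)$ are uniformly integrable under the product weights. Then $\{N_n\}$ is uniformly integrable and (i)–(iii) hold.*

The theorem also applies to partition functions.

**COROLLARY 2.2** *Let $X_n$ be a centered Gaussian field on a finite set with probability weights $\mu_n$, and suppose its covariance matrix satisfies $Q_n\to\nu$. Put $M_n(\sigma)=\mu_n(\sigma)e^{X_n(\sigma)-Q_n(\sigma,\sigma)/2}$, and assume that $Z_n=\sum_\sigma M_n(\sigma)$ is uniformly integrable. Then $K$ in (2.4) is subcritical, and $Z_n\xrightarrow{d}Z_K$ if and only if*
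$$O_{n,L}:=\sum_{\sigma,\sigma'}M_n(\sigma)M_n(\sigma')\mathbf 1_{\{Q_n(\sigma,\sigma')>L\}}\to0$$
*in probability as $n\to\infty$ and then $L\to\infty$. If $e^{Q_n}$ is uniformly integrable, both the assumption on $Z_n$ and this condition hold.*

We now turn to sample correlations. We center each coefficient at its population value on Fisher's scale, and set
$$L_n=\max_{i<j}\frac{\hat\rho_{ij}-\rho_{ij}}{1-\rho_{ij}\hat\rho_{ij}},\qquad\Lambda_n=-n\log\big(1-(L_n)_+^2\big)-4\log p+\log\log p.$$
For an equi-correlated population, $L_n$ is an increasing function of $\max_{i<j}\hat\rho_{ij}$. We impose the following condition on $\mathbf R=\mathbf R_n$.

**Condition (C).** There are constants $\rho_0<1$, $a>2$, $C_0<\infty$ and numbers $0\le\epsilon_n\to0$ such that $|\rho_{ij}|\le\rho_0$ for $i\ne j$, and all but $o(p^2)$ pairs $i<j$ satisfy
$$\frac1p\sum_{k=1}^pp^{\min\{a(\rho_{ik}^2+\rho_{jk}^2),\,1-\epsilon_n\}}\le C_0.\tag{2.5}$$

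For example, (2.5) holds if every row has at most $p^{o(1)}$ entries larger than $C/\sqrt{\log p}$ in absolute value. The signs and positions of the entries are unrestricted.

**THEOREM 2.2** *Suppose $p\to\infty$, $\log p=o(n)$ and Condition (C) holds. Give the $p$ indices equal weights. Then every subsequence of $2\sqrt{\log p}\,\mathbf R$ has a convergent subsequence. Suppose $2\sqrt{\log p}\,\mathbf R\to\nu$ on $[0,1]$, and define*
$$K\big((x,y),(x',y')\big)=\log E\exp\big(Y_{xx'}Y_{yy'}+Y_{xy'}Y_{yx'}\big),\tag{2.6}$$
*where the four variables are independent and $Y_{st}\sim\nu_{st}$. Then $K$ is a subcritical kernel on $\Omega=[0,1]^2$, and*
$$\Lambda_n\xrightarrow{d}\phi+2\log Z_K,$$
*where $\phi$ is as in (1.1) and is independent of $Z_K$. Furthermore:*

*(i) The limit has the law of $\phi$ if and only if $\nu\equiv\delta_0$.*

*(ii) The limit is the sum of $\phi$ and an independent normal variable if and only if $\nu$ is constant almost everywhere. In that case the normal variable is $N(-\sigma^2,4\sigma^2)$, where $\sigma^2=2\log Ee^{YY'}$ and $Y,Y'$ are i.i.d. with law $\nu$.*

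Here is a consequence for models with many factors.

**COROLLARY 2.3** *Let $b_1,\dots,b_p$ be independent and uniform on the unit sphere of $\mathbb R^k$. Let $\rho_{ij}=\rho_n\langle b_i,b_j\rangle$ for $i\ne j$, where $\rho_n\ge0$ and $\sup_n\rho_n<1$. Suppose $p,k\to\infty$, $\log p=o(n)$ and $4\rho_n^2(\log p)/k\to\theta\in[0,1)$. Then the conditional law of $\Lambda_n$ given the $b_i$ converges weakly, in probability, to the law of $\phi$ plus an independent $N(-\sigma^2,4\sigma^2)$ variable, where*
$$\sigma^2=-\log(1-\theta^2).$$

### 2.2 Discussions

1. If $\rho_{ij}\equiv\rho_n$ and $\rho_n\sqrt{\log p}\to\gamma<\infty$, then $\nu\equiv\delta_{2\gamma}$ and $\sigma^2=8\gamma^2$. This gives the first two regimes of [13, Theorem 2.2], now for $\log p=o(n)$. Corollary 2.3 yields the same type of limit for a different reason. There $\nu\equiv N(0,\theta)$ has mean zero, and the normal term comes entirely from the oscillation of the correlations.

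2. Any nonconstant $\nu$ gives a limit outside the Gumbel–normal family. For two independent equi-correlated blocks of equal size with $2\rho_n\sqrt{\log p}\to y>0$,
$$Z_K=\tfrac14e^{\sqrt2y\xi_1-y^2}+\tfrac14e^{\sqrt2y\xi_2-y^2}+\tfrac12e^{y\xi_3-y^2/2}.$$

3. The constant $2$ in Condition (C) cannot be lowered. For $\theta=1$, the proof of Corollary 2.3 gives (2.5) for every $a<2$, while the kernel (2.6) is infinite.

4. Theorem 2.2 does not cover correlations whose typical size is much larger than $(\log p)^{-1/2}$, such as the purely normal regime of [13]. It concerns the centered maximum, which differs from $\max\hat\rho_{ij}$ when the $\rho_{ij}$ vary. Theorem 2.1 does not cover the maxima of the log-correlated fields in [12], for which the expected number of exceedances diverges.

5. *Methods and related ideas.* Corollary 2.2 contains the lognormal limit of Aizenman *et al.* [2] for the Gaussian Sherrington–Kirkpatrick model. There $\nu$ is the law of $\beta^2\chi_1^2/2$ with $\beta<1$, when diagonal couplings are included. That work and Caravenna *et al.* [7] showed, in particular models, that polynomials of high degree can create new Gaussian noise.

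   We extract this noise for an arbitrary array in Lemma 3.2. It is a form of the decomposition of De and Servedio [11]; see also [15, 25]. We then show that conditioning on an exceedance translates the noise. This produces a chaos through Shamov's correspondence between chaos and randomized shifts [26]. His approximation theorem concerns kernels that converge in measure, where the renormalization (2.4) does not arise, and we do not use it.

   The Poisson step is a conditional Chen–Stein argument, in the spirit of [3, 13]. For sample correlations, we make a Gaussian comparison only for chaos components of bounded order. This is what permits $\log p=o(n)$.

### 2.3 An application to a high-dimensional test

Consider testing $H_0:\mathbf R=\mathbf R_0$, where $\mathbf R_0$ satisfies the assumptions of Theorem 2.2. Compute $\Lambda_n$ with the entries of $\mathbf R_0$. The critical value derived under independence is $q_\alpha=-\log(32\pi)-2\log\log(1-\alpha)^{-1}$. Under $H_0$,
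$$P(\Lambda_n>q_\alpha)\to1-E(1-\alpha)^{Z_K}.$$
Since $EZ_K=1$, Jensen's inequality shows that this limit is at most $\alpha$, with equality only if $\nu\equiv\delta_0$. An asymptotically exact test rejects when $\Lambda_n>q$, where $q$ solves $E\exp(-c_0e^{-q/2}Z_K)=1-\alpha$.

## 3 Proofs

Sections 3.1 and 3.2 identify the chaos. Sections 3.3 and 3.4 reduce sample correlations to a Gaussian array. Section 3.5 completes the proofs.

A quantity depending on $n$ and $s\in(0,1)$ is called *negligible* if $\lim_{s\uparrow1}\limsup_n|\cdot|=0$. An event is negligible if its probability is.

### 3.1 Some technical tools

Let $g$ be a standard Gaussian vector whose dimension may depend on $n$. Let $H_k$ be the monic Hermite polynomials and $\Pi_k$ the projection onto the $k$th Wiener chaos. Its elements are the multiple integrals $I_k(h)$ of symmetric tensors $h$, with $I_k(v^{\otimes k})=H_k(\langle v,g\rangle)$ for unit vectors $v$. The Wick product is $I_k(h)\diamond I_j(h')=I_{k+j}(h\otimes h')$. Put $T_s=\sum_ks^k\Pi_k$, so that
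$$T_sf(g)=E\big[f(sg+\sqrt{1-s^2}\,g')\mid g\big]$$
for an independent copy $g'$. We use the product formula and hypercontractivity freely; see [17].

Carbery and Wright [8, Theorem 8] proved the following. Under any log-concave law, a nonzero polynomial $F$ of degree at most $k$ satisfies $P(|F|\le\epsilon E|F|)\le Ck\epsilon^{1/k}$. Hence
$$E|F|\le C_kE(|F|;B)\quad\text{whenever }P(B)\ge\tfrac12.\tag{3.1}$$

The next lemma is contained in [26]. We include a short proof.

**LEMMA 3.1** *Suppose the martingale (2.2) is uniformly integrable, with limit $Z$. There are sets $D$ of measure arbitrarily close to one with the following property. For $|t_i|\le1$, the series $\sum_it_ie_i\otimes e_i$ converges unconditionally in $L^2(D^2)$, and its sum is bounded and continuous in $(t_i)$ for the product topology. The law of $Z$ depends only on $K=\sum_ie_i\otimes e_i$.*

**Proof.** If $x$ is uniform on $\Omega$, then $\xi+e(x)$ has density $Z$ with respect to the law of $\xi$. Let $D=\{x:P(Z(\xi+e(x))\le M)\ge1/2\}$. Then $|D|\to1$ as $M\to\infty$. For a quadratic polynomial $F$, (3.1) gives
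$$\int_DE|F(\xi+e(x))|\,dx\le CE\big[|F(\xi)|Z;\,Z\le M\big]\le CM\|F\|_2.$$
Taking $F=\sum a_{ij}(\xi_i\xi_j-\delta_{ij})$ and using duality, we get $\sum_{i,j}(\int_De_ie_j)^2<\infty$. The first assertion follows, because
$$\Big\|\sum_it_ie_i\otimes e_i\Big\|^2_{L^2(D^2)}=\sum_{i,j}t_it_j\Big(\int_De_ie_j\Big)^2.$$

The operator $\mathcal Y:(a_i)\mapsto\sum a_ie_i$ from $\ell^2$ to $L^2(D)$ is bounded, and $\mathcal Y\mathcal Y^*$ has kernel $K$. Let $K=\sum_jf_j\otimes f_j$ be a spectral expansion on $D$. There is an orthonormal basis of $\ell^2$ that $\mathcal Y$ maps to the $f_j$ and to zeros.

For $x$ uniform on $D$, write the density of $\xi+e(x)$ as $Z_D/|D|$. The change of basis preserves the Gaussian law and turns $\xi+e(x)$ into $\xi'+(f(x),0)$. So the law of $Z_D$ depends only on $K$ and $D$. Finally, $E|Z-Z_D|=1-|D|$. To compare two representations of $K$, intersect their sets $D$ and let $M\to\infty$. ∎

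Given orders $k_i\ge1$ and a finitely supported multi-index $\ell$, write $|\ell|=\sum k_i\ell_i$ and $H_\ell(\xi)=\prod H_{\ell_i}(\xi_i)$. Let $\xi^{\diamond\ell}$ be the corresponding Wick monomial.

**LEMMA 3.2** *Consider countably many $L^2$-bounded sequences $(F_n)$, each lying in a chaos of fixed positive order. Along a subsequence, there is an at most countable family $\xi_n=(\xi_{n,i})_i$, with $\xi_{n,i}$ in the chaos of a fixed order $k_i$, such that the following hold.*

*(i) $\xi_n$ converges in distribution and in all moments to an i.i.d. $N(0,1)$ family $\xi$, and $\|H_\ell(\xi_n)-\xi_n^{\diamond\ell}\|_2\to0$ for every $\ell$.*

*(ii) For each given sequence $(F_n)$, of order $k$, the limits $a_\ell=\lim_nE[F_n\xi_n^{\diamond\ell}]$ exist, and*
$$\lim_{b\to\infty}\limsup_n\Big\|F_n-\sum_{|\ell|=k,\ \operatorname{supp}\ell\subset[1,b]}\frac{a_\ell}{\ell!}H_\ell(\xi_n)\Big\|_2=0.$$

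**Proof.** Take all limits along a free ultrafilter. Only countably many numerical limits are involved, so they can afterwards be realized along a subsequence.

The bounded sequences in the $k$th chaos, modulo null sequences, form a Hilbert space $\mathbb H_k$. The Wick product is continuous on these spaces. Let $\mathbb S_k$ be the orthogonal complement in $\mathbb H_k$ of all products from $\mathbb H_j\diamond\mathbb H_{k-j}$, $1\le j<k$. By induction, $\mathbb H_k$ is the closed span of Wick products of elements of the spaces $\mathbb S_j$. The given sequences therefore lie in the closed span of the Wick monomials in a countable orthonormal family $(\xi_{n,i})_n\in\mathbb S_{k_i}$.

Write $\xi_{n,i}=I_{k_i}(h_{n,i})$, and let $1\le j<k_i$. By the definition of $\mathbb S_{k_i}$, we have $\langle h_{n,i},f_n\otimes f_n'\rangle\to0$ for all unit tensors $f_n,f_n'$ of orders $j$ and $k_i-j$. So $h_{n,i}$, viewed as a matrix with $j$ slots on one side, has operator norm tending to zero. Consequently, the contraction of $h_{n,i}$ and $h_{n,i'}$ over $j\ge1$ slots tends to zero in norm unless $j=k_i=k_{i'}$.

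Expand $\xi_{n,i}\,\xi_n^{\diamond\ell}$ by the product formula. Every term contains such a vanishing contraction, except the Wick product and the complete contractions with a single factor. Thus
$$\xi_{n,i}\,\xi_n^{\diamond\ell}=\xi_n^{\diamond(\ell+1_i)}+\ell_i\,\xi_n^{\diamond(\ell-1_i)}+o_{L^2}(1).$$
This is the Hermite recursion. Induction and hypercontractivity give $\|H_\ell(\xi_n)-\xi_n^{\diamond\ell}\|_2\to0$. In particular $EH_\ell(\xi_n)\to0$ for $\ell\ne0$, which proves (i). The monomials are therefore orthogonal in the limit, with squared norms $\ell!$, and (ii) is the expansion in them. ∎

### 3.2 A proposition on the exceedances of a Gaussian array

In this section we assume (2.3) and that $\{N_n\}$ is uniformly integrable. Write $X_\alpha=\langle v_\alpha,g\rangle$, and identify indices with their cells in $\Omega$. For $F=I_k(h)$ put $\widehat F(\beta)=u_\beta^k\langle h,v_\beta^{\otimes k}\rangle$. We have $E[F\mid X_\beta]=\langle h,v_\beta^{\otimes k}\rangle H_k(X_\beta)$ and $E[H_k(X_\beta)\mid A_\beta]\sim u_\beta^k$. Hence, uniformly in $\beta$ and $h$,
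$$E[F\mid A_\beta]=(1+o(1))\widehat F(\beta),\qquad\widehat{F\diamond F'}=\widehat F\,\widehat{F'}.\tag{3.2}$$
For bounded $\varphi$, define $V_k(\varphi)=\frac1{k!}\int\varphi(\beta)u_\beta^kH_k(X_\beta)\,d\beta$. Then
$$E[FV_k(\varphi)]=\int\varphi\widehat F,\qquad E[V_k(\varphi)V_k(\psi)]=\frac1{k!}\iint(\varphi\otimes\psi)\,Q_n^k.\tag{3.3}$$

**LEMMA 3.3** *Let $D_n=D_{n,M}=\{\beta:P(N_n>M\mid A_\beta)\le1/2\}$. Then $\inf_n|D_{n,M}|\to1$ as $M\to\infty$. For every polynomial $F$ of degree at most $k$,*
$$\int_{D_n}E\big[|F|\,\big|\,A_\beta\big]\,d\beta\le C_{k,M}\|F\|_2.\tag{3.4}$$
*All even moments of $Q_n$ on $D_n^2$ are bounded in $n$. In particular, $Q_n$ is tight.*

**Proof.** Markov's inequality gives $1-|D_n|\le2E[N_n;N_n>M]/\lambda_n$. The law of $g$ given $A_\beta$ is log-concave. By (3.1), the left side of (3.4) is at most $C_kE[|F|N_n;N_n\le M]/\lambda_n$, which proves (3.4). Taking $F=V_k(\mathbf 1_{D_n})$ in (3.2)–(3.4) gives $\|F\|_2^2\le C\|F\|_2$. Now use the second identity in (3.3). ∎

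**PROPOSITION 3.1** *Suppose also that $Q_n\to\nu$. Then $K$ in (2.4) is finite almost everywhere and subcritical. Every subsequence has a further subsequence, with variables $\xi_n$ as in Lemma 3.2, along which $(N_n,\xi_n)\xrightarrow{d}(N,\xi)$ and the following hold.*

*(i) $E(N\mid\xi)=\lambda Z$, where $Z$ is the limit of a uniformly integrable martingale (2.2) whose functions satisfy*
$$\log\int e^{tq}\,\nu_{xy}(dq)=\sum_it^{k_i}e_i(x)e_i(y)\quad\text{a.e.,}\qquad-1<t\le1.\tag{3.5}$$
*In particular, $Z$ has the law of $Z_K$.*

*(ii) If $\Psi$ is bounded, continuous and depends on finitely many coordinates, and $f$ is Lipschitz, then*
$$E[\Psi(N_n,\xi_n)f(T_sN_n)]-E[\Psi(N,\xi)f(\lambda Z)]$$
*is negligible.*

**Proof.** We pass to further subsequences without comment.

*Step 1: the choice of $\xi_n$.* We may assume that $\mathbf 1_{D_{n,M}}$ converges weak-\* to a function $h=h_M$ for every integer $M$. Then $h_M\uparrow1$ almost everywhere. Let $w_k(x,y)=\int q^k\nu_{xy}(dq)$. By (2.1) and Lemma 3.3, these moments exist and lie in $L^2(h\,dx\otimes h\,dy)$.

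Suppose that $\varphi_n$ are uniformly bounded, vanish off $D_n$, and converge weak-\* to $\varphi$. Applying (2.1) to truncations of $q^k$ gives
$$\|V_k(\varphi_n)\|_2^2\to\frac1{k!}\iint(\varphi\otimes\varphi)\,w_k.\tag{3.6}$$
Apply Lemma 3.2 to all the sequences $\Pi_k(N_n\wedge M)$ and $V_k(\psi\mathbf 1_{D_{n,M}})$, where $\psi$ is the indicator of a dyadic cube. Put $e_{n,i}=\widehat{\xi_{n,i}}$. By (3.2), and by (3.4) with $F=(\xi_n^{\diamond\ell})^2$, each monomial $e_n^\ell=\prod_ie_{n,i}^{\ell_i}$ is bounded in $L^2(D_n)$.

*Step 2: $e_{n,i}$ converges in measure.* Fix $i$ and $M$. We may assume that $e_{n,i}\mathbf 1_{D_n}$ converges weakly in $L^2$. The limit vanishes where $h=0$, so we write it as $he$.

Let $\varphi_n\to\varphi$ be as in (3.6). Then $\varphi=h\psi$ with $\psi$ bounded. By (3.6), $\|V_{k_i}(\varphi_n-\psi\mathbf 1_{D_n})\|_2\to0$. By (3.3),
$$\int\varphi_ne_{n,i}=\int\psi\mathbf 1_{D_n}e_{n,i}+o(1)\to\int\varphi e.$$
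Apply this, along weak-\* convergent subsequences, to $\varphi_n=\operatorname{sign}(e_{n,i}-e)\mathbf 1_{D_n\cap\{|e|\le L\}}$. It follows that $(e_{n,i}-e)\mathbf 1_{D_n}\to0$ in measure. Since $M$ is arbitrary, $e_{n,i}$ is Cauchy in measure. Denote its limit by $e_i$.

*Step 3: conditioning translates $\xi_n$.* By (3.2), (3.4) and Lemma 3.2(i), the function $\beta\mapsto E[H_\ell(\xi_n)\mid A_\beta]$ converges in measure to
$$e(x)^\ell=EH_\ell(\xi+e(x)).$$
We may take this convergence to hold almost everywhere, for all $\ell$. By the method of moments, the conditional law of $\xi_n$ converges to the law of $\xi+e(x)$. For bounded continuous $\Psi$ of finitely many coordinates, we obtain
$$E[N_n\Psi(\xi_n)]=\lambda_n\int E[\Psi(\xi_n)\mid A_\beta]\,d\beta\to\lambda\int E\Psi(\xi+e(x))\,dx.$$
Let $(N,\xi)$ be a limit in distribution of $(N_n,\xi_n)$. By uniform integrability, the left side tends to $E[N\Psi(\xi)]$. Thus $E(N\mid\xi_1,\dots,\xi_b)=\lambda Z^{(b)}$. The martingale is uniformly integrable, and $E(N\mid\xi)=\lambda Z$.

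*Step 4: the kernel.* For a dyadic step function $\psi$,
$$E[V_k(\psi\mathbf 1_{D_n})\xi_n^{\diamond\ell}]=\int\psi\mathbf 1_{D_n}e_n^\ell\to\int\psi he^\ell.$$
Lemma 3.2(ii) and (3.6) give
$$\frac1{k!}\iint(\psi h\otimes\psi h)\,w_k=\sum_{|\ell|=k}\frac1{\ell!}\Big(\int\psi he^\ell\Big)^2.$$
So the Hilbert–Schmidt operator $\mathcal W$ on $L^2(h\,dx)$ with kernel $w_k/k!$ is the increasing sum of the positive operators with kernels $e^\ell\otimes e^\ell/\ell!$. The remainders $\mathcal W_b$ satisfy $0\le\mathcal W_b\le\mathcal W$ and decrease to zero. Hence $\operatorname{tr}\mathcal W_b^2\le\operatorname{tr}(\mathcal W\mathcal W_b)\to0$. Since $M$ is arbitrary,
$$\frac{w_k}{k!}=\sum_{|\ell|=k}\frac{e^\ell\otimes e^\ell}{\ell!}\quad\text{in measure on }\Omega^2.$$

Put $\kappa_j=\sum_{i:k_i=j}e_i\otimes e_i$, which converges by Lemma 3.1. For finitely many indices $i$, the last sum is the coefficient of $t^k$ in $\exp(\sum_it^{k_i}e_i\otimes e_i)$. Passing to the limit, we have almost everywhere the identity of formal power series
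$$\sum_kt^k\frac{w_k}{k!}=\exp\Big(\sum_jt^j\kappa_j\Big).$$
By Lemma 3.1, the $\kappa_j$ are bounded in $L^2(D^2)$. So the series on the right has radius of convergence at least one almost everywhere, and so does the series on the left. This proves (3.5) for $|t|<1$.

Now let $t\uparrow1$. The left side of (3.5) converges pointwise, by monotone convergence on $q>0$ and bounded convergence on $q\le0$. The right side converges in measure by Lemma 3.1. This proves (i).

*Step 5: proof of (ii).* The chaos components of $T_s(N_n\wedge M)$ of order above $k$ have total norm at most $s^kM$. By Lemma 3.2, jointly with $(N_n,\xi_n)$,
$$T_s(N_n\wedge M)\xrightarrow{d}\sum_\ell\frac{s^{|\ell|}}{\ell!}E[(N\wedge M)H_\ell(\xi)]\,H_\ell(\xi).$$
As $s\uparrow1$, the right side tends to $E(N\wedge M\mid\xi)$ in $L^2$. Also $\|T_sN_n-T_s(N_n\wedge M)\|_1=E(N_n-M)_+$, which is uniformly small for large $M$. ∎

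### 3.3 Some estimates on sample correlation matrices

In this section and the next, we assume the hypotheses of Theorem 2.2. Put $m=n-1$, and choose unit vectors with $\langle v_i,v_j\rangle=\rho_{ij}$. Let $G$ be a matrix with $m$ rows and i.i.d. $N(0,1)$ entries. After rotating away the sample mean, we may take $\hat\rho_{ij}$ to be the cosine of the angle between $Gv_i$ and $Gv_j$; see [13, Lemma 3.2].

Fix $x\in\mathbb R$, and define $\tau>0$ by $-n\log(1-\tau^2)=4\log p-\log\log p+x$. Set
$$u=\sqrt m\,\tau,\qquad\lambda=c_0e^{-x/2},\qquad p_0=2\lambda/p^2.$$
Then $u^2\sim4\log p$ and $u=o(\sqrt m)$. For $\alpha=(i,j)$, let
$$\eta_\alpha=\sqrt m\,\frac{\hat\rho_{ij}-\rho_{ij}}{1-\rho_{ij}\hat\rho_{ij}},\qquad A_\alpha=\{\eta_\alpha>u\},\qquad p_\alpha=P(A_\alpha).$$

By Hotelling's formula [16], a sample correlation with population value $\rho$ has density
$$(1+o(1))\sqrt{n/2\pi}\,(1-\rho^2)^{(n-1)/2}(1-r^2)^{(n-4)/2}(1-\rho r)^{-n+3/2},$$
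uniformly in $|r|,|\rho|<1$. So $\eta_\alpha/\sqrt m$ has density $(1+o(1))\sqrt{n/2\pi}\,(1-t^2)^{(n-4)/2}(1+\rho t)^{1/2}$. Its tail is asymptotic to $(1-t^2)^{n/2}/(t\sqrt{2\pi n})$, uniformly for $\tau/2\le t\le2\tau$. Therefore, uniformly in $\alpha$,
$$\frac{P(\eta_\alpha>u-y/u)}{p_0}\to e^y\quad(y\text{ fixed}),\qquad\frac{P(\eta_\alpha>u-y/u)}{p_0}\le3e^{(1+o(1))y}\quad(y\ge0).\tag{3.7}$$
For $y>u^2/2$, the second bound follows from $p_0=e^{-(1+o(1))u^2/2}$.

All but $o(p)$ indices belong to a pair satisfying (2.5). Hence the entries of $2\sqrt{\log p}\,\mathbf R$ are tight, and any limit $\nu$ satisfies
$$\iint\!\!\int e^{q^2/2}\,\nu_{xy}(dq)\,dx\,dy<\infty.\tag{3.8}$$
Let $I$ be the set of pairs that satisfy (2.5) and $|\rho_{ij}|\le(\log p)^{-1/4}$. It contains all but $o(p^2)$ pairs. With $N=\sum_{\alpha\in I}\mathbf 1_{A_\alpha}$, we have
$$EN\to\lambda,\qquad P(\Lambda_n\le x)=P(N=0)+o(1).\tag{3.9}$$

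A *frame* is a matrix with two orthonormal columns. For $\alpha=(i,j)\in I$, let $E_\alpha=(v_i,v_j)R_\alpha^{-1/2}$, where $R_\alpha$ is the Gram matrix of $v_i,v_j$. Set
$$S_\alpha=(GE_\alpha)^\top GE_\alpha,\qquad\Delta_\alpha=\frac{S_\alpha-m\mathbf I}{\sqrt m},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Near the origin, $\eta_\alpha/\sqrt m$ is a smooth function of $(\rho_{ij},\Delta_\alpha/\sqrt m)$. It vanishes when $\Delta_\alpha=0$, and its differential at the origin is the $(1,2)$ entry. So, uniformly for $|\Delta|,|\Delta'|=O(u)$,
$$\eta_\alpha(\Delta)-\eta_\alpha(\Delta')=\Delta_{12}-\Delta'_{12}+o(|\Delta-\Delta'|).\tag{3.10}$$
We may evaluate $\eta_\alpha$ and $A_\alpha$ *on another frame* by putting that frame in place of $E_\alpha$. This does not change their laws.

For two frames $E,\tilde E$ with $\mathsf C=\tilde E^\top E$, put
$$c=|\mathsf C|,\qquad r=(\mathsf C^\top J\mathsf C)_{12}=\mathsf C_{11}\mathsf C_{22}+\mathsf C_{12}\mathsf C_{21}.$$
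Then $r$ is the correlation of the two entries $\Delta_{12}$, and $|r|\le c^2/2$. For $E_\alpha,E_\beta$, we write $c_{\alpha\beta}$ and $r_{\alpha\beta}$.

**LEMMA 3.4** *Fix $1<\vartheta<a/2$ and $\delta_0>0$ with $a\delta_0^2<1/2$. For every $\delta>0$ there is $\kappa>0$ such that, uniformly in $\alpha\in I$ and for large $n$,*
$$\sum_{\beta:\,c_{\alpha\beta}\le\delta_0}e^{\vartheta u^2c_{\alpha\beta}^2/2}\le Cp^2,\qquad\sum_{\beta\ne\alpha:\,c_{\alpha\beta}>\delta}\exp\Big\{\frac{u^2r_{\alpha\beta}^+}{1+r_{\alpha\beta}^+}\Big\}\le p^{2-\kappa}.$$
*Consequently, $\sum_{\alpha,\beta\in I}p_\alpha p_\beta(uc_{\alpha\beta})^k$ is bounded for every $k$.*

**Proof.** Let $\alpha=(i,j)$, $\beta=(k,l)$ and $x_k^2=\rho_{ik}^2+\rho_{jk}^2\le1+o(1)$. Then
$$c^2=(1+o(1))(x_k^2+x_l^2),\qquad r=\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}+o(c^2).\tag{3.11}$$
Put $f(y)=\min\{ay^2,1-\epsilon_n\}$. By (2.5), $\sum_{k,l}p^{f(x_k)+f(x_l)}\le C_0^2p^2$. This gives the first bound.

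For the second bound, note that $r\le x_kx_l+o(1)$. We also claim that $r\le\sqrt{\rho_0}+o(1)$ for $\beta\ne\alpha$. Each product in (3.11) is at most $\rho_0$ in absolute value, so we may assume both are positive. Sign changes of rows and columns then make all four correlations positive. Their matrix has operator norm at most $1+o(1)$, so their sum is at most $2+o(1)$. Each product is at most $\sqrt{\rho_0}$ times the mean of its two factors, and the claim follows.

It now suffices to show that $f(x_k)+f(x_l)-4r^+/(1+r^+)$ is bounded below by a positive constant when $c>\delta$. There are three cases.

- If neither value of $f$ equals $1-\epsilon_n$, the difference is at least $(a-2)\delta^2-o(1)$.
- If exactly one does, it is at least $\min_{y\ge0}\{1+2y^2-4y/(1+y)\}-o(1)$. This minimum is positive, because $2y^3+2y^2-3y+1>0$ for $y\ge0$.
- If both do, it is at least $2-4\sqrt{\rho_0}/(1+\sqrt{\rho_0})-o(1)$.

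The last assertion follows from the two bounds, since $c\le\sqrt2$ and $u^k=p^{o(1)}$. ∎

**LEMMA 3.5** *(i) If $A_\alpha$ and $A_\beta$ are evaluated on any two frames with correlation $r$, then, uniformly,*
$$P(A_\alpha\cap A_\beta)\le\exp\{-u^2/(1+r^+)+o(u^2)\}.$$
*(ii) Let $0<t\le1$, and let $G$ have density $T_t\mathbf 1_{A_\alpha}/p_\alpha$. For each $\epsilon>0$ there is $\kappa>0$ such that $P(|\Delta_\alpha-t^2uJ|>\epsilon u)\le e^{-\kappa u^2}$ for large $n$. All moments of $|\Delta_\alpha|/u$ are bounded.*

**Proof.** The entries of $\Delta$ are normalized sums of $m$ i.i.d. centered sub-exponential variables. Bernstein's inequality gives
$$P(|\Delta|>y)\le C\exp\{-\min(y^2,y\sqrt m)/C\}.\tag{3.12}$$
Consider a linear combination of such entries with bounded coefficients and variance at most $v$, where $v$ is bounded below. Since $u=o(\sqrt m)$, Chernoff's bound shows that it exceeds a positive level $y=O(u)$ with probability at most $\exp\{-y^2/(2v)+o(u^2)\}$.

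By (3.12), we may restrict to $|\Delta|\le Bu$ for a large constant $B$. There $A_\alpha$ implies $\Delta_{12}\ge(1-o(1))u$, by (3.10). Applying the Chernoff bound to the sum of the two entries $\Delta_{12}$ proves (i).

The vector $(\Delta_{11}/\sqrt2,\Delta_{22}/\sqrt2,\Delta_{12})$ has identity covariance. The set $\{|z|\le B,\ z_3\ge1,\ |z-(0,0,1)|\ge\epsilon/2\}$ is compact and lies outside the closed unit ball. So finitely many half-spaces at distance greater than one from the origin cover a neighborhood of it. As $p_\alpha=e^{-u^2/2+o(u^2)}$, this proves the probability bound in (ii) for $t=1$.

For $t<1$, write $GE_\alpha=tW+\sqrt{1-t^2}\,W'$. Here $W$ has the conditioned law and $W'$ is independent and standard. Then $\Delta_\alpha$ is the sum of $t^2\Delta(W)$, $(1-t^2)\Delta(W')$ and a cross term. Given $W$ with $|\Delta(W)|\le Bu$, the cross term is centered Gaussian with bounded variance. The probability bound follows. The moment bounds follow from (3.12), since the density is at most $1/p_\alpha$. ∎

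Next we couple two tilted laws. Fix $\beta\in I$ and $s\in(0,1)$. For $t\in\{s,1\}$, let $\tilde S_t$ be independent of $G$, with the law of $S_\beta$ under the density $T_t\mathbf 1_{A_\beta}/p_\beta$. Set
$$M_t=S_\beta^{-1/2}\tilde S_t^{1/2}-\mathbf I,\qquad G_t=G+GE_\beta M_tE_\beta^\top.$$
This replaces $S_\beta$ by $\tilde S_t$. It keeps the orthonormal polar factor of $GE_\beta$ and the part of $G$ orthogonal to $E_\beta$. Since $T_t\mathbf 1_{A_\beta}$ depends only on $S_\beta$, the matrix $G_t$ has density $T_t\mathbf 1_{A_\beta}/p_\beta$.

**LEMMA 3.6** *Evaluate $\eta_\alpha$ on a frame $E$, and let $c,r$ refer to $\mathsf C=E_\beta^\top E$. Let $\eta^{(t)}$ be its value at $G_t$. The following hold uniformly.*

*(i) For every $\vartheta'>1$ there is $\delta>0$ such that $P(\eta^{(t)}>u)\le Cp_0e^{\vartheta'u^2c^2/2}$ when $c\le\delta$ and $n$ is large. Here $C$ does not depend on $s$.*

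*(ii) If $uc\le L$, the probability that exactly one of $\eta^{(1)},\eta^{(s)}$ exceeds $u$ is at most $p_0\{C_L(1-s)+o(1)\}$.*

**Proof.** Let $W=GE$, and let $S,\Delta,\eta$ be computed from $W$. Write $E_\beta=E\mathsf C^\top+E'\mathsf B$, where $\mathsf B=(\mathbf I-\mathsf C\mathsf C^\top)^{1/2}$ and the frame $E'$ is orthogonal to $E$. Let $\Delta'$ be computed from $GE'$. The matrix $\Xi=(GE')^\top WS^{-1/2}$ has i.i.d. $N(0,1)$ entries and is independent of $W$. Moreover,
$$\mathsf V:=(GE_\beta)^\top W=\mathsf CS+\mathsf B\,\Xi S^{1/2}.$$
Passing from $G$ to $G_t$ adds to $S$ the matrix
$$\mathsf V^\top M_t\mathsf C+\mathsf C^\top M_t^\top\mathsf V+\mathsf C^\top M_t^\top S_\beta M_t\mathsf C.$$

Put $\tilde\Delta_t=(\tilde S_t-m\mathbf I)/\sqrt m$. For a large constant $B$, all of $|\Delta|,|\Delta_\beta|,|\tilde\Delta_t|,|\Xi|$ are at most $Bu$ outside an event of probability $o(p_0)$. Discard that event. Then $M_t=(\tilde\Delta_t-\Delta_\beta)/(2\sqrt m)+O(u^2/m)$. Using $u=o(\sqrt m)$ and (3.10), we obtain
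$$\eta^{(t)}-\eta=\big(\mathsf C^\top(\tilde\Delta_t-\Delta_\beta)\mathsf C\big)_{12}+o(uc^2+c|\Xi|).\tag{3.13}$$
In particular, $|\eta^{(t)}-\eta|\le3B\delta^2u$ if $c\le\delta$ and $n$ is large.

Fix $\epsilon'>0$. Consider the event that $|\Delta'|>\epsilon'u$, or that $|\tilde\Delta_t-t^2uJ|>\epsilon'u$ for some $t\in\{s,1\}$. It is independent of $\eta$ and has probability at most $e^{-\kappa u^2}$ for some $\kappa>0$. By (3.7), its intersection with $\{\max_t\eta^{(t)}>u\}$ has probability at most $3p_0e^{(4B\delta^2-\kappa)u^2}$. This is $o(p_0)$ for small $\delta$.

Off that event,
$$\Delta_\beta=\mathsf C\Delta\mathsf C^\top+\mathsf B\Delta'\mathsf B+O(c|\Xi|)=O\big((\epsilon'+B\delta)u\big).$$
Given $\epsilon>0$, we can therefore choose $\delta$ so that
$$|\eta^{(t)}-\eta-t^2ur|\le\epsilon(uc^2+c|\Xi|),\qquad t\in\{s,1\},\tag{3.14}$$
holds on $\{\max_t\eta^{(t)}>u\}$, apart from an event of probability $o(p_0)$.

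Condition on $\Xi$, and use (3.7) and $|r|\le c^2/2$. This gives
$$P(\eta^{(t)}>u)\le o(p_0)+3p_0E\exp\big\{(1+o(1))\big[(\tfrac12+\epsilon)u^2c^2+\epsilon uc|\Xi|\big]\big\}.$$
Since $Ee^{b|\Xi|}\le Ce^{b^2}$, (i) follows by taking $\epsilon$ small.

In (ii) we have $c\to0$, so (3.14) is available for every $\epsilon$. If exactly one of the two values exceeds $u$, then $u(u-\eta)$ lies within $\epsilon(L^2+L|\Xi|)$ of the interval with endpoints $s^2u^2r$ and $u^2r$. By (3.7) and dominated convergence, this has probability at most $p_0\{C_L(1-s+\epsilon)+o(1)\}$. Let $\epsilon\downarrow0$. ∎

### 3.4 Two propositions on the exceedances of a sample correlation matrix

**PROPOSITION 3.2** *$EN^2$ is bounded, and $P(N=0)-Ee^{-T_sN}$ is negligible.*

**Proof.** Choose $1<\vartheta'<\vartheta$, and $\delta\le\delta_0$ as in Lemma 3.6(i). We have $P(A_\alpha\cap A_\beta)=p_\beta P(\eta^{(1)}>u)$. So Lemmas 3.4, 3.5(i) and 3.6(i) bound $EN^2$.

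Add columns to $G$. Choose frames $F_\alpha$, $\alpha\in I$, that are orthogonal to each other and to all the $v_i$. Let $A'_\alpha$ be $A_\alpha$ evaluated on $sE_\alpha+\sqrt{1-s^2}F_\alpha$, and let $N'=\sum\mathbf 1_{A'_\alpha}$. Given the original columns, these events are independent with probabilities $\pi_\alpha=T_s\mathbf 1_{A_\alpha}$. By Lemma 3.5(i) with $r=s^4$,
$$|P(N'=0)-Ee^{-T_sN}|\le\sum_\alpha E\pi_\alpha^2\le p^{2-4/(1+s^4)+o(1)}\to0.$$

Now replace the events $A_\beta$ by $A'_\beta$ one at a time. At step $\beta$, let $\Psi$ be the indicator that none of the other current events occurs. It does not involve $GF_\beta$. So the probability of no exceedance changes by
$$E[(\mathbf 1_{A_\beta}-T_s\mathbf 1_{A_\beta})\Psi]=p_\beta E[\Psi(G_1)-\Psi(G_s)].$$
In absolute value, this is at most $p_\beta$ times the sum over $\alpha\ne\beta$ of the probability that the current $\alpha$th event differs at $G_1$ and $G_s$. The frame of that event has $c\le c_{\alpha\beta}$ and $r^+\le r^+_{\alpha\beta}$ relative to $E_\beta$.

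Sum over $\beta$, and split the pairs into three groups.

- Pairs with $uc_{\alpha\beta}\le L$ contribute at most $C_L(1-s)+o(1)$, by Lemma 3.6(ii).
- Pairs with $L/u<c_{\alpha\beta}\le\delta$ contribute at most $Ce^{-(\vartheta-\vartheta')L^2/2}$, by Lemmas 3.6(i) and 3.4.
- For $c_{\alpha\beta}>\delta$, the term $p_\beta P(\eta^{(t)}>u)$ is the probability that the current $\alpha$th event occurs together with $A_\beta$ or with $A'_\beta$. These pairs contribute $o(1)$, by Lemmas 3.5(i) and 3.4.

Let $n\to\infty$, then $s\uparrow1$, and then $L\to\infty$. ∎

Let $(X_\alpha)_{\alpha\in I}$ be a Gaussian array with $N(0,1)$ marginals and correlations $r_{\alpha\beta}$. Choose $u_\alpha$ with $P(X_\alpha>u_\alpha)=p_\alpha$, so that $u_\alpha\sim u$ uniformly. Let $N^*$ be its number of exceedances.

**PROPOSITION 3.3** *$E(N^*)^2$ is bounded, and $Ee^{-T_sN}-Ee^{-T_{s^2}N^*}\to0$ for each $s\in(0,1)$.*

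**Proof.** *Step 1: the second moment.* For $0\le r\le1/4$, the ratio of the bivariate normal density at $(x,y)$ to the product of its marginals is at most $2e^{rxy}$ when $x,y>0$. Integrating over the overshoots gives
$$P(X_\alpha>u_\alpha,X_\beta>u_\beta)\le Cp_\alpha p_\beta e^{u_\alpha u_\beta r^+}.$$
For $r<0$, this holds by Slepian's inequality. It covers the pairs with $c_{\alpha\beta}\le\delta_0$. For the other pairs, the Gaussian tail of $X_\alpha+X_\beta$ gives the bound in Lemma 3.5(i). Lemma 3.4 now shows that $E(N^*)^2$ is bounded.

*Step 2: the chaos components.* The event $A_\alpha$ is invariant under left multiplication of $GE_\alpha$ by orthogonal matrices, and so are its chaos components. The invariant polynomials of degree at most $2k+1$ are the polynomials of degree at most $k$ in $\Delta_\alpha$. So the odd components vanish, and $\Pi_{2k}\mathbf 1_{A_\alpha}$ is the projection onto the orthogonal polynomials of degree $k$ for the law of $\Delta_\alpha$.

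All moments of $\Delta_\alpha$ converge to Gaussian moments. These polynomials may therefore be chosen to converge coefficientwise to Hermite polynomials. By Lemma 3.5(ii), given $A_\alpha$, we have $\Delta_\alpha/u\to J$ with all moments. Hence, uniformly in $\alpha$,
$$\Pi_{2k}\mathbf 1_{A_\alpha}=p_\alpha u^k\Big[\frac{H_k((\Delta_\alpha)_{12})}{k!}+o_{L^2}(1)\Big].$$

Let $\zeta_{j\alpha}$ be the product of the two entries in row $j$ of $GE_\alpha$, and put
$$U_{k\alpha}=m^{-k/2}\sum_{j_1<\dots<j_k}\zeta_{j_1\alpha}\cdots\zeta_{j_k\alpha}.$$
Newton's identities and the law of large numbers give $U_{k\alpha}=H_k((\Delta_\alpha)_{12})/k!+o_{L^2}(1)$. Thus $\Pi_{2k}\mathbf 1_{A_\alpha}=p_\alpha u^k(U_{k\alpha}+\varepsilon_\alpha)$, where $\varepsilon_\alpha$ lies in the chaos of order $2k$ of $GE_\alpha$ and has norm $o(1)$.

For such variables, $|E\varepsilon_\alpha\varepsilon_\beta|\le c_{\alpha\beta}^{2k}\|\varepsilon_\alpha\|_2\|\varepsilon_\beta\|_2$. The last assertion of Lemma 3.4 gives
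$$\Pi_{2k}N=\sum_\alpha p_\alpha u^kU_{k\alpha}+o_{L^2}(1).$$

Realize $X_\alpha$ as $m^{-1/2}\sum_j\zeta^*_{j\alpha}$, where the vectors $(\zeta^*_{j\alpha})_\alpha$ are i.i.d. Gaussian with covariance $(r_{\alpha\beta})$. Define $U^*_{k\alpha}$ from them. The same argument, with $|r_{\alpha\beta}|^k\le c_{\alpha\beta}^{2k}$ in the covariance bound, gives
$$\Pi_kN^*=\sum_\alpha p_\alpha u^kU^*_{k\alpha}+o_{L^2}(1).$$

*Step 3: replacement of rows.* We use Lindeberg's method as in [24]. Fix $k_0$, and let $F=\sum_{k\le k_0}s^{2k}\sum_\alpha p_\alpha u^kU_{k\alpha}$. It is affine in each vector $(\zeta_{j\alpha})_\alpha$, and this vector has the same mean and covariance as $(\zeta^*_{j\alpha})_\alpha$.

Replace these vectors one at a time. At every stage, the part of $F$ that involves row $j$ has second moment at most $k_0EF^2/m=O(1/m)$, by orthogonality and symmetry in the rows. It is a Gaussian polynomial of degree at most $2k_0$, so its third absolute moment is $O(m^{-3/2})$. By Taylor's formula, the total change in $Ef(F)$ is $O(m^{-1/2})$ whenever $f$ has three bounded derivatives.

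Take such an $f$ with $f(y)=e^{-y}$ for $y\ge0$. The omitted components of $T_sN$ and $T_{s^2}N^*$ have norm $O(s^{2k_0})$, since the second moments are bounded. Let $k_0\to\infty$. ∎

### 3.5 Proofs of Theorems 2.1 and 2.2 and of the corollaries

**Proof of Theorem 2.1.** Tightness of $Q_n$ and subcriticality of $K$ were proved in Section 3.2. We work along a subsequence given by Proposition 3.1.

*Step 1: a coupling.* Choose $\beta$ with probability $p_\beta/\lambda_n$. Given $\beta$, take three independent variables: a standard Gaussian vector $g^\perp$ on $v_\beta^\perp$, a standard normal $x_1$ conditioned to exceed $u_\beta$, and a standard normal $\omega$. Put
$$x_s=sx_1+\sqrt{1-s^2}\,\omega,\qquad g_t=g^\perp+x_tv_\beta\quad(t\in\{s,1\}).$$
Given $\beta$, the vector $g_t$ has density $T_t\mathbf 1_{A_\beta}/p_\beta$. Also $x_t/u_\beta\to t$ in probability. Let $\mathcal E_t$ be the set of exceedances $\alpha\ne\beta$ at $g_t$. Unconditionally, $g_1$ has density $N_n/\lambda_n$, so $\#\mathcal E_1$ is tight.

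We claim that, for each $L$,
$$\{\mathcal E_1\text{ and }\mathcal E_s\text{ differ at some }\alpha\text{ with }Q_n(\alpha,\beta)\le L\}\text{ is negligible.}\tag{3.15}$$
Take $L'\ge L$, and condition on values of $x_1/u_\beta$ and $x_s/u_\beta$ within $o(1)$ of their limits.

If $|Q_n(\alpha,\beta)|\le L'$, a difference at $\alpha$ requires $\langle v_\alpha,g^\perp\rangle$ to fall in an interval of length at most $L'(1-s+o(1))/u_\alpha$. This interval lies within $2L'/u_\alpha$ of $u_\alpha$. The probability is therefore at most $C_{L'}p_\alpha(1-s+o(1))$. If $Q_n(\alpha,\beta)<-L'$, then $\alpha\in\mathcal E_t$ has conditional probability at most $p_\alpha$.

So the event in (3.15) has probability at most $C_{L'}\lambda_n(1-s)+2\lambda_n|\{Q_n<-L'\}|+o(1)$. Tightness of $Q_n$ proves the claim.

If $x_1>x_s$, every $\alpha\in\mathcal E_s$ with $Q_n(\alpha,\beta)>0$ also lies in $\mathcal E_1$. Hence
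$$\{\mathcal E_s\not\subset\mathcal E_1\}\text{ is negligible.}\tag{3.16}$$

Next write $\xi_{n,i}(g^\perp+xv_\beta)=\sum_{j\le k_i}H_j(x)F_j$, where $F_j$ lies in the chaos of order $k_i-j$ of $g^\perp$. By orthogonality,
$$E[\xi_{n,i}^2\mid A_\beta]=(1+o(1))\sum_ju_\beta^{2j}EF_j^2.$$
By (3.4), each $u_\beta^jF_j$ is tight. Since $H_j(x_t)/u_\beta^j\to t^j$ in probability, the event $\{|\xi_{n,i}(g_1)-\xi_{n,i}(g_s)|>\epsilon\}$ is negligible for every $\epsilon>0$.

*Step 2: a conditional Chen–Stein inequality.* Let $0<z<1$, and let $\Psi\ge0$ be a bounded Lipschitz function of finitely many coordinates. With probability tending to one, $\beta$ is not an exceedance at $g_s$. Thus
$$E[N_nz^{N_n-1}\Psi(\xi_n)]=\lambda_nE[z^{\#\mathcal E_1}\Psi(\xi_n(g_1))],$$
$$E[(T_sN_n)z^{N_n}\Psi(\xi_n)]=\lambda_nE[z^{\#\mathcal E_s}\Psi(\xi_n(g_s))]+o(1).$$
By Proposition 3.1(ii) and Step 1, the difference
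$$E[(\lambda Zz^N-Nz^{N-1})\Psi(\xi)]-\lambda E[(z^{\#\mathcal E_s}-z^{\#\mathcal E_1})\Psi(\xi_n(g_1))]$$
is negligible. By (3.16), the first expectation is nonnegative. Since $\#\mathcal E_1$ is tight, it vanishes for $\Psi=1$ exactly when $\{\mathcal E_1\ne\mathcal E_s\}$ is negligible.

Put $\psi(z)=E(z^N\mid\xi)$. We have shown that $\psi'\le\lambda Z\psi$ on $(0,1)$ almost surely. So $\psi(z)e^{\lambda Z(1-z)}$ is nonincreasing, and it equals one at $z=1$. This gives $P(N=0)\ge Ee^{-\lambda Z}$. Equality holds if and only if $N$ is conditionally Poisson with mean $\lambda Z$. This happens if and only if $\{\mathcal E_1\ne\mathcal E_s\}$ is negligible.

*Step 3: the role of (iii).* Let $B'_L$ be the event that $\mathcal E_1$ contains some $\alpha$ with $Q_n(\alpha,\beta)>L$. Then
$$P(B_{n,L})\le\lambda_nP(B'_L)\le E[N_n;B_{n,L}].$$
So (iii) is equivalent to $\lim_L\limsup_nP(B'_L)=0$. If this holds, (3.15) and (3.16) show that $\{\mathcal E_1\ne\mathcal E_s\}$ is negligible.

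Conversely, suppose that this event is negligible. On $B'_L\cap\{\mathcal E_1=\mathcal E_s\}$, apart from an event of probability $o(1)$, some $\alpha$ satisfies
$$u_\alpha(\langle v_\alpha,g_1\rangle-u_\alpha)>(1-s)L/2.$$
For a standard Gaussian vector in place of $g_1$, this has probability at most $\lambda_ne^{-(1-s)L/2}$. The densities of $g_1$ are uniformly integrable. Hence
$$\lim_L\limsup_nP(B'_L)\le\limsup_nP(\mathcal E_1\ne\mathcal E_s),$$
and we let $s\uparrow1$.

The inequality and the equivalences therefore hold along a further subsequence of every subsequence. This proves them for the whole sequence. For (i) $\Rightarrow$ (iii), note that a failure of (iii) gives a subsequence with $P(B_{n,L_n})\ge\epsilon$ and $L_n\to\infty$.

*Step 4: lognormality.* If $\nu$ is constant, so is $K$, and $Z$ is lognormal. Conversely, let $Z$ be lognormal. Since $EZ=1$, we have $EZ^2=v$ and $EZ^3=v^3$ for some $v\ge1$.

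Let $D=\{\max_{i\le b}|e_i|\le L\}$. Let $\mathcal T$ be the positive operator with kernel $\mathbf 1_D(x)\exp\{\sum_{i\le b}e_i(x)e_i(y)\}\mathbf 1_D(y)$. Then
$$\operatorname{tr}\mathcal T^3\le E(Z^{(b)})^3\le v^3,\qquad\langle1,\mathcal T1\rangle\to v$$
as $L\to\infty$ and then $b\to\infty$. So the largest eigenvalue tends to $v$, the second tends to zero, and the leading eigenfunction tends to $1$.

Let $\varphi$ be bounded, with mean zero, and supported on a set where $e_i$ is bounded. Then
$$\Big(\int_D\varphi e_i\Big)^2\le\langle\varphi,\mathcal T\varphi\rangle\to0.$$
Hence every $e_i$ is constant, and $\nu$ is constant by (3.5). If $Z=1$, these constants vanish and $\nu\equiv\delta_0$. The converse is clear. ∎

**Proof of Theorem 2.2.** Tightness was noted before (3.8). By Proposition 3.3, the Gaussian array $(X_\alpha)_{\alpha\in I}$ satisfies the assumptions of Section 3.2. We first find the limit of its matrix $Q_n$.

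Let $\Omega_i$ be the cells for which $Y_n:=2\sqrt{\log p}\,\mathbf R$ satisfies (2.1). Give $\alpha=(i,j)$ the cell $(\Omega_i\times\Omega_j)\cup(\Omega_j\times\Omega_i)$. A change on a set of total measure $o(1)$ produces a partition with the exact weights. By (3.11),
$$Q_n\big((x,y),(x',y')\big)-Y_n(x,x')Y_n(y,y')-Y_n(x,y')Y_n(y,x')\to0\quad\text{in measure}.$$

Let $\nu^*$ be the law of $Y_{xx'}Y_{yy'}+Y_{xy'}Y_{yx'}$ in (2.6). We claim that $Q_n\to\nu^*$. By tightness and the Stone–Weierstrass theorem, it suffices to treat products of bounded continuous functions of the four entries of $Y_n$. Replace the four factors by their limits one at a time. For the factor in $(x,x')$, fix $y$ and $y'$. The other factors and the test functions then form a function of $x$ times a function of $x'$, so (2.1) applies. The other three factors are treated in the same way, which proves the claim.

Thus $K$ in (2.6) is subcritical. Along a further subsequence of any subsequence, Proposition 3.1(ii) shows that $Ee^{-T_{s^2}N^*}-Ee^{-\lambda Z_K}$ is negligible. Together with (3.9) and Propositions 3.2 and 3.3, this gives
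$$P(\Lambda_n\le x)\to E\exp(-c_0e^{-x/2}Z_K)=P(\phi+2\log Z_K\le x).$$

The characteristic function of $\phi$ has no zeros, so the limit law determines the law of $Z_K$. By Theorem 2.1, the shift is normal exactly when $\nu^*$ is constant. If $\nu$ is constant, so is $\nu^*$, and $K\equiv2\log Ee^{YY'}$.

Conversely, suppose that $\nu^*$ is constant. Let $m_k(x,y)$ be the $k$th moment of $\nu_{xy}$, and assume inductively that $m_j$ is constant for $1\le j<k$. The $k$th moment of $\nu^*$ shows that
$$m_k(x,x')m_k(y,y')+m_k(x,y')m_k(y,x')$$
is constant. Integrate against $f(x')f(y')$. We find that $F(x)F(y)$ is constant, where $F=\int m_k(\cdot,x')f(x')\,dx'$. So $F$ is constant for every bounded $f$, and by symmetry $m_k$ is constant. By (3.8), the moments determine $\nu_{xy}$. This proves (ii).

Finally, for constant $\nu$, we have $\nu^*=\delta_0$ if and only if $\nu=\delta_0$. This proves (i). ∎

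**Proof of Corollary 2.1.** Denote the ratios by $W_n$. Then $EN_n(N_n-1)=\lambda_n^2\iint W_n$ is bounded. Also $P(B_{n,L})\le\lambda_n^2\iint W_n\mathbf 1_{\{Q_n>L\}}$, which gives (iii) because $Q_n$ is tight. ∎

**Proof of Corollary 2.2.** For large $u$, replace each $\sigma$ by $\lfloor\mu_n(\sigma)/P(N(0,1)>u)\rfloor$ variables of the form
$$X_n(\sigma)/u+\sqrt{1-Q_n(\sigma,\sigma)/u^2}\;\omega,$$
with independent standard normal $\omega$'s. Use the common level $u$. Distinct variables of types $\sigma,\sigma'$ have rescaled correlation $Q_n(\sigma,\sigma')$.

Fix $n$ and let $u\to\infty$. The exceedance counts of the types converge in distribution to conditionally independent Poisson variables with means $M_n(\sigma)$. Their expectations converge as well. Choose $u=u_n$ so large that the errors in total variation, in the expectations and in the weights tend to zero.

The resulting array satisfies the assumptions of Theorem 2.1, with $\lambda=1$ and the same $\nu$. Statement (ii) is equivalent to $Z_n\xrightarrow{d}Z_K$. For the Poisson counts, the conditional probability of $B_{n,L}$ lies between $e^{-Z_n}O_{n,L}/2$ and $O_{n,L}$. So (iii) is equivalent to the stated condition. The last assertion follows from $EZ_n^2=\iint e^{Q_n}$ and $EO_{n,L}=\iint e^{Q_n}\mathbf 1_{\{Q_n>L\}}$. ∎

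**Proof of Corollary 2.3.** Choose $2<a<a'$ and $\epsilon>0$ with $a'(1+\epsilon)\theta<2$. Condition on $b_i,b_j$ with $|\langle b_i,b_j\rangle|\le\epsilon$, an event of probability tending to one. For $l\ne i,j$, the squared projection of $\sqrt k\,b_l$ on their plane is dominated in convex order by $\chi_2^2$. Hence
$$Ep^{a'(\rho_{il}^2+\rho_{jl}^2)}\le\big(1-2a'(1+\epsilon)\rho_n^2(\log p)/k\big)^{-1}=O(1).$$
The terms of (2.5) with $l\ne i,j$ are thus conditionally i.i.d., with a bounded moment of order $a'/a>1$. The two remaining terms contribute at most $2$. By the law of large numbers and Markov's inequality, the fraction of pairs violating (2.5) tends to zero in probability if $C_0$ is large.

For any fixed number of indices, the variables $\sqrt k\langle b_i,b_j\rangle$, $i<j$, converge to i.i.d. $N(0,1)$ variables. The average of a bounded function over all submatrices of a fixed size has variance $O(1/p)$. So every subsequence has a further subsequence along which, almost surely, Condition (C) holds and $2\sqrt{\log p}\,\mathbf R\to\nu\equiv N(0,\theta)$. Since $Ee^{YY'}=(1-\theta^2)^{-1/2}$, Theorem 2.2(ii) completes the proof. ∎

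## References

[1] Abraham, R., Delmas, J.-F. and Weibel, J. (2023). Probability-graphons: limits of large dense weighted graphs. arXiv:2312.15935.

[2] Aizenman, M., Lebowitz, J. L. and Ruelle, D. (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.* **112**, 3–20.

[3] Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* **17**, 9–25.

[4] Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* **35**, 502–516.

[5] Cai, T. and Jiang, T. (2011). Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. *Ann. Statist.* **39**, 1496–1525.

[6] Cai, T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. *J. Multivariate Anal.* **107**, 24–39.

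[7] Caravenna, F., Sun, R. and Zygouras, N. (2017). Universality in marginally relevant disordered systems. *Ann. Appl. Probab.* **27**, 3050–3112.

[8] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.

[9] Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786–2819.

[10] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[11] De, A. and Servedio, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *Proc. 46th ACM Symposium on Theory of Computing*.

[12] Ding, J., Roy, R. and Zeitouni, O. (2017). Convergence of the centered maximum of log-correlated Gaussian fields. *Ann. Probab.* **45**, 3886–3928.

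[13] Fan, J. and Jiang, T. (2019). Largest entries of sample correlation matrices from equi-correlated normal populations. *Ann. Probab.* **47**, 3321–3374.

[14] Heiny, J., Jiang, T., Pham, T. and Qi, Y. (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.

[15] Herry, R., Malicet, D. and Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. Preprint.

[16] Hotelling, H. (1953). New light on the correlation coefficient and its transforms. *J. Roy. Statist. Soc. Ser. B* **15**, 193–232.

[17] Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

[18] Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.* **14**, 865–880.

[19] Jiang, T. and Pham, T. (2025). Asymptotic distributions of largest Pearson correlation coefficients under dependent structures. arXiv:2304.13102.

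[20] Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* **9**, 105–150.

[21] Li, J. and Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

[22] Liu, W., Lin, Z. and Shao, Q. (2008). The asymptotic distribution and Berry–Esseen bound of a new test for independence in high dimension with an application to stochastic optimization. *Ann. Appl. Probab.* **18**, 2337–2366.

[23] Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* **3**, 1–18.

[24] Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* **171**, 295–341.

[25] Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* **33**, 177–193.

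[26] Shamov, A. (2016). On Gaussian multiplicative chaos. *J. Funct. Anal.* **270**, 3224–3261.

[27] Shao, Q. and Zhou, W. (2014). Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices. *Ann. Probab.* **42**, 623–648.

[28] Zhou, W. (2007). Asymptotic distribution of the largest off-diagonal entry of correlation matrices. *Trans. Amer. Math. Soc.* **359**, 5345–5363.
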